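\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\begin{center}
\textbf{\Large Quadratic $Q$-independence and Gaussian noise\\[1mm] on Banach spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Random variables are $Q$-independent if their joint characteristic functional is the product of the marginal ones and the exponential of a polynomial. If random variables become independent after the addition of an independent Gaussian vector, then they are $Q$-independent with a polynomial of degree at most two. We prove that the converse holds on a real separable Banach space if and only if the space has finite cotype. For variables with values in different spaces, it holds if and only if at most one of the spaces fails to have finite cotype. No moments are assumed, and the characteristic functionals may vanish.
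\end{abstract}

\section{Introduction}

In 2016 A. Kagan and G. Sz\'ekely proposed a weakening of independence. They called real random variables $Q$-independent if their joint characteristic function is the product of the marginal ones multiplied by $e^q$, where $q$ is a polynomial. They showed that the Darmois-Skitovich theorem survives this change.

\bigskip

\noindent\textbf{The Kagan-Sz\'ekely theorem} (\cite{KS})
\textit{If two linear forms with nonzero coefficients in $Q$-independent real random variables are $Q$-independent, then each of the variables is Gaussian.}

\bigskip

Characterization theorems for $Q$-independent variables were then obtained on locally compact Abelian groups (\cite{Fe}), on Hilbert spaces (\cite{PR}) and on Banach spaces (\cite{My1}). In 2022 M. Myronyuk studied Kagan's theorem on several linear forms for $Q$-independent variables in reflexive and quasireflexive spaces (\cite{My2}). The definition used in these papers is analytic, and one may ask what it means probabilistically.

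There is an obvious source of $Q$-independence. Suppose that $\xi_1+\gamma_1,\dots,\xi_n+\gamma_n$ are independent, where $(\gamma_1,\dots,\gamma_n)$ is a Gaussian vector independent of $(\xi_1,\dots,\xi_n)$. Then the $\xi_j$ are $Q$-independent and $\deg q\le2$. Higher degrees occur already on the line.

\bigskip

\noindent\textbf{The Il'inskii theorem} (\cite{Il})
\textit{A polynomial $q$ on $\R^n$ with $q(0)=0$ corresponds to some $Q$-independent real random variables if and only if $q(-t)=\overline{q(t)}$ and no monomial of $q$ depends on only one variable.}

\bigskip

So the question is whether $Q$-independence with $\deg q\le 2$ is the same as independence up to Gaussian noise. Finite-dimensional pairs with such $q$, and their relation to Gaussian components, were studied by A. Kagan and L. Klebanov (\cite{KK}). In finite dimensions the answer is yes, because every bilinear form is the cross-covariance of a Gaussian pair. This argument is not available in infinite dimensions, where we have not found the question in the literature.

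We prove that the answer is yes exactly for the separable Banach spaces of finite cotype. Thus it is yes for $L_p[0,1]$, $1\le p<\infty$, and no for $c_0$, for $C[0,1]$ and for the reflexive space $(\bigoplus_k\ell_\infty^k)_{\ell_2}$.

\section{Notation and definitions}

All Banach spaces are real and separable. We write $\langle x,f\rangle$ for the value of $f\in X^*$ at $x\in X$, and $\widehat\mu_\xi(f)=\E e^{\mathrm i\langle\xi,f\rangle}$. For a finite-dimensional subspace $F\subset X^*$, the natural map of $X$ onto $F^*$ is denoted by $\pi_F$. We write $x\otimes y$ for the form $(f,g)\mapsto\langle x,f\rangle\langle y,g\rangle$. The symbols $G_1,G_2,\dots$ stand for independent standard normal variables. Probability spaces are extended when necessary.

A space has \emph{cotype} $p\in[2,\infty)$ with constant $C\ge1$ if
$$\Big(\sum\|x_i\|^p\Big)^{1/p}\le C\,\E\Big\|\sum\varepsilon_ix_i\Big\|$$
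for all finite families $(x_i)$, where the $\varepsilon_i$ are independent symmetric signs. It has \emph{finite cotype} if this holds for some $p$ and $C$.

\begin{definition}
Random variables $\xi_j$ with values in $X_j$, $j=1,\dots,n$, are $Q$-independent with polynomial $q$ if
\begin{equation}\label{Q}
\widehat\mu_{(\xi_1,\dots,\xi_n)}(f_1,\dots,f_n)=e^{q(f_1,\dots,f_n)}\prod_{j=1}^n\widehat\mu_{\xi_j}(f_j),\qquad f_j\in X_j^*,
\end{equation}
where $q$ is a norm continuous polynomial and $q(0)=0$.
\end{definition}

Characteristic functionals do not vanish near zero, so $q$ is unique.

\begin{definition}
A Gaussian compensator of $\xi_1,\dots,\xi_n$ is a centered Gaussian vector $(\gamma_1,\dots,\gamma_n)$ in $X_1\times\dots\times X_n$, independent of $(\xi_1,\dots,\xi_n)$, such that $\xi_1+\gamma_1,\dots,\xi_n+\gamma_n$ are independent.
\end{definition}

Multiplying characteristic functionals, we see that the independence of these sums is equivalent to (\ref{Q}) with
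\begin{equation}\label{comp}
q(f_1,\dots,f_n)=\sum_{i<j}\E\langle\gamma_i,f_i\rangle\langle\gamma_j,f_j\rangle .
\end{equation}
For a real bilinear form $b$ on $X^*\times Y^*$ put
$$\GG(b)=\inf\{\E\|\alpha\|+\E\|\beta\|\},$$
where $(\alpha,\beta)$ runs over the centered Gaussian vectors in $X\times Y$ such that $b(f,g)=\E\langle\alpha,f\rangle\langle\beta,g\rangle$, and $\inf\emptyset=\infty$. Then $\GG(b+b')\le\GG(b)+\GG(b')$, and $\GG(tb)=|t|^{1/2}\GG(b)$ for $t\ne0$.

\begin{lemma}\label{pairs}
Let $(\ref{Q})$ hold with $\deg q\le2$. Then $q=\sum_{i<j}b_{ij}(f_i,f_j)$, where $b_{ij}$ is the polynomial of the $Q$-independent pair $\xi_i,\xi_j$. Each $b_{ij}$ is a real bilinear form which is weak$^*$ continuous in each argument. A Gaussian compensator exists if and only if all $\GG(b_{ij})$ are finite.
\end{lemma}

\textbf{Proof.} The polynomial $q$ is the sum of a linear and a quadratic form. Considering (\ref{Q}) near zero, we see that $q$ vanishes when all but one of the arguments vanish, and that $q(-f)=\overline{q(f)}$. This gives the decomposition with real bilinear $b_{ij}$. Setting the other arguments equal to zero shows that $b_{ij}$ is the polynomial of the pair.

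If $f$ is small and $g_k\to0$ pointwise, then (\ref{Q}) and dominated convergence give $e^{b_{ij}(f,g_k)}\to1$. So $b_{ij}(f,\cdot)$ is weak$^*$ sequentially continuous. By separability and the Krein-\v Smulian theorem it is weak$^*$ continuous. The other argument is treated in the same way.

By (\ref{comp}), a compensator makes all $\GG(b_{ij})$ finite. Conversely, take independent Gaussian pairs representing the $b_{ij}$, place them in the coordinates $i,j$, and add them. $\square$

\medskip

We collect the known results that will be used.

\begin{proposition}[\cite{MP}]\label{MP}
If $X$ does not have finite cotype, then for every $k$ there is a linear map $U:\ell_\infty^k\to X$ with $\|x\|/2\le\|Ux\|\le\|x\|$.
\end{proposition}

\begin{proposition}[see \cite{LT}]\label{gauss}
There is an absolute constant $c_0$ such that the following statements hold.

{\rm(a) (Fernique)} If $\gamma$ is a centered Gaussian vector and $\PP(\|\gamma\|\le r)\ge3/4$, then $\E\|\gamma\|\le c_0r$.

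{\rm(b) (Sudakov)} If $M\ge2$, a finite centered Gaussian family $(\gamma_t)$ can be covered in $L^2$ by at most $M$ closed balls of radius $c_0\E\max_t|\gamma_t|/\sqrt{\log M}$.

{\rm(c) (Hoffmann-J{\o}rgensen, Kwapie\'n)} Suppose that $Y$ contains no copy of the space of null sequences, as is the case if $Y$ has finite cotype. If $y_j\in Y$ and $\sup_k\E\|\sum_{j\le k}G_jy_j\|<\infty$, then $\sum G_jy_j$ converges almost surely.
\end{proposition}

\begin{proposition}[Prokhorov, see \cite{VTC}]\label{Pr}
A cylindrical probability $(\mu_F)$ on $X$ is generated by a Borel probability if for every $\varepsilon>0$ there is a compact set $K$ with $\mu_F(\pi_FK)\ge1-\varepsilon$ for all $F$.
\end{proposition}

\begin{proposition}[\cite{Ha}]\label{Ha}
Let $\gamma$ be a centered Gaussian vector in $\R^d$, $K$ a symmetric convex body, and $\varphi\ge0$ a convex function. Then
$\E[\varphi(\gamma)1_K(\gamma)]\le\E\varphi(\gamma)\,\PP(\gamma\in K)$.
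\end{proposition}

We also use the fact that the expected norm of a centered Gaussian vector increases with its covariance.

\section{The main results}

\begin{theorem}\label{T1}
Let $X$ be a real separable Banach space and let $n\ge2$. The following assertions are equivalent.

{\rm(i)} $X$ has finite cotype.

{\rm(ii)} Any $Q$-independent random variables $\xi_1,\dots,\xi_n$ with values in $X$ and with a polynomial of degree at most two have a Gaussian compensator.
\end{theorem}

We prove this in a more general form.

\begin{theorem}\label{T2}
Let $X_1,\dots,X_n$, $n\ge2$, be real separable Banach spaces. The following assertions are equivalent.

{\rm(i)} At most one of the spaces $X_j$ fails to have finite cotype.

{\rm(ii)} Any $Q$-independent random variables $\xi_j$ with values in $X_j$, $j=1,\dots,n$, and with a polynomial of degree at most two have a Gaussian compensator.
\end{theorem}

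The proof rests on two finite-dimensional statements, which are proved in the Appendix.

\begin{proposition}\label{A}
For all $p$ and $C$ there are $\varepsilon_0>0$ and $C_*<\infty$ with the following property. Let $E_1,E_2$ be $d$-dimensional normed spaces, where $E_2$ has cotype $p$ with constant $C$. Let $\xi\in E_1$ and $\eta\in E_2$ be $Q$-independent with a nondegenerate bilinear polynomial $b$, and let $\PP(\|\xi\|>1)\le\varepsilon_0$, $\PP(\|\eta\|>1)\le\varepsilon_0$. Then $b=\sum_{i=1}^da_i\otimes e_i$, where
$$\E\Big\|\sum G_ia_i\Big\|\le C_*,\qquad \E\Big\|\sum G_ie_i\Big\|\le C_* .$$
\end{proposition}

\begin{proposition}\label{B}
For all $L,\varepsilon>0$ there are an integer $k$ and $Q$-independent random variables $\xi,\eta$ in $\ell_\infty^k$ with a bilinear polynomial $b$ such that
$$|b(f,g)|\le\|f\|_1\|g\|_1,\qquad \PP(\max(\|\xi\|,\|\eta\|)>1)\le\varepsilon,\qquad \GG(b)\ge L .$$
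\end{proposition}

\textbf{Proof of Theorem \ref{T2}.} (i)$\Rightarrow$(ii). By Lemma \ref{pairs} it suffices to show that $\GG(b)<\infty$ for a $Q$-independent pair $\xi\in X$, $\eta\in Y$, where $Y$ has finite cotype and the polynomial is $b(f,g)=\langle Rf,g\rangle$ with a linear map $R:X^*\to Y$.

Take $\varepsilon_0$ and $C_*$ from Proposition \ref{A}. Multiply the norm of $Y$ by a constant so that $\PP(\|\eta\|>1)\le\varepsilon_0$. Choose a symmetric convex compact set $K\subset X$ with dense linear span and $\PP(\xi\notin K)\le\varepsilon_0$. For a finite-dimensional $F\subset X^*$, give $F^*$ the norm $\|\cdot\|_F$ with unit ball $\pi_FK$. We claim that on $F\times Y^*$ the form $b$ is a finite sum
\begin{equation}\label{fin}
b=\sum_ia_i^F\otimes e_i^F,\qquad \E\Big\|\sum G_ia_i^F\Big\|_F\le2C_*,\quad \E\Big\|\sum G_ie_i^F\Big\|\le2C_*,
\end{equation}
with $a_i^F\in F^*$ and $e_i^F\in Y$.

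Cotype need not pass to quotients of $Y$, so we pass to a subspace by a nonlinear map. Let $E$ be a finite-dimensional subspace of a separable Banach space. On a closed complement of $E$ choose a Borel selection $r(z)$ of nearest points in $E$, and extend it by $r(z+h)=r(z)+h$, $h\in E$. Then for all $y$
\begin{equation}\label{equi}
r(y+h)=r(y)+h\quad(h\in E),\qquad \|r(y)\|\le2\|y\| .
\end{equation}

We may assume that $RF\ne\{0\}$. Write $b=\sum_{i=1}^da_i\otimes e_i$ on $F\times Y^*$, where $(a_i)$ and $(e_i)$ are bases of subspaces $E_1\subset F^*$ and $E_2\subset Y$. Let $r_1,r_2$ be the corresponding maps (\ref{equi}). By (\ref{comp}), the vector $\sum G_i(a_i,e_i)$ is a compensator of $\pi_F\xi,\eta$. Functions of independent variables are independent, so by (\ref{equi}) it is also a compensator of $r_1(\pi_F\xi),r_2(\eta)$. Hence this last pair is $Q$-independent with the nondegenerate polynomial $\sum a_i\otimes e_i$ on $E_1^*\times E_2^*$. Proposition \ref{A}, applied with both norms halved, gives (\ref{fin}).

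Now we pass to the limit. For $f,f'\in F$ put $(f,f')_F=\sum_i\langle a_i^F,f\rangle\langle a_i^F,f'\rangle$. By (\ref{fin}),
$$\sqrt{2/\pi}\,(f,f)_F^{1/2}\le2C_*\sup_{x\in K}|\langle x,f\rangle| .$$
So we can take the limit along an ultrafilter containing all the sets $\{F:F\supset F_0\}$. We obtain a nonnegative symmetric bilinear form $(f,f')$ on $X^*$. Let $(\mu_F)$ be the centered Gaussian cylindrical probability with this covariance.

For $F\supset F_0$ the restriction $F^*\to F_0^*$ is a contraction. In finite dimensions the expected Gaussian norm depends continuously on the covariance. Hence $\int\|x\|_{F_0}d\mu_{F_0}\le2C_*$, and $\mu_{F_0}(\pi_{F_0}(tK))\ge1-2C_*/t$ for all $F_0$ and $t>0$. By Proposition \ref{Pr} there is a centered Gaussian vector $\alpha$ in $X$ with covariance $(f,f')$.

Let $f_1,\dots,f_k\in F$. Then $\sum_jG_jRf_j=\sum_iz_ie_i^F$, where $z_i=\sum_jG_j\langle a_i^F,f_j\rangle$. The covariance matrix of $(z_i)$ has the same operator norm as the Gram matrix $[(f_j,f_l)_F]$. Using (\ref{fin}) and passing to the limit, we get
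\begin{equation}\label{gram}
\E\Big\|\sum_{j\le k}G_jRf_j\Big\|\le2C_*\big\|[(f_j,f_l)]_{j,l\le k}\big\|^{1/2}.
\end{equation}
In particular, $R$ is continuous with respect to the seminorm $(f,f)^{1/2}$.

By orthogonalization, choose a finite or infinite sequence $f_j\in X^*$ such that the $\langle\alpha,f_j\rangle$ form an orthonormal basis of the closure of $\{\langle\alpha,f\rangle:f\in X^*\}$ in $L^2$. By (\ref{gram}) and Proposition \ref{gauss}(c), the series $\beta=\sum_j\langle\alpha,f_j\rangle Rf_j$ converges almost surely. The vector $(\alpha,\beta)$ is Gaussian, and
$$\E\langle\alpha,f\rangle\langle\beta,g\rangle=\sum_j(f,f_j)\langle Rf_j,g\rangle=\langle Rf,g\rangle .$$
Thus $\GG(b)<\infty$.

\smallskip

(ii)$\Rightarrow$(i). Suppose that two of the spaces, $X$ and $Y$, do not have finite cotype. We construct a pair with $\GG(b)=\infty$, and take the remaining variables equal to zero.

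We choose inductively independent pairs $(\xi^j,\eta^j)$ in spaces $\ell_\infty^{k_j}$, with polynomials $b_j$, and finite rank forms $\tilde b_j$ on $X^*\times Y^*$. At step $j$ apply Proposition \ref{B} with $\varepsilon=2^{-j}$ and with $L$ so large that
\begin{equation}\label{hump}
2^{-j}\GG(b_j)\ge2\Big(j+\sum_{i<j}\GG(\tilde b_i)\Big).
\end{equation}
Closed subspaces of finite codimension in $X$ do not have finite cotype either. By Proposition \ref{MP} and the Hahn-Banach theorem there are operators $U_j:\ell_\infty^{k_j}\to X$ and $S_j:X\to\ell_\infty^{k_j}$ such that
$$\|U_j\|\le1,\quad\|S_j\|\le2,\quad S_jU_j=I,\quad S_iU_j=0\ \ (i<j).$$
Choose $U_j',S_j'$ for $Y$ in the same way, and put $\tilde b_j(f,g)=4^{-j}b_j(U_j^*f,U_j'^*g)$. Clearly $\GG(\tilde b_j)<\infty$.

By the Borel-Cantelli lemma the series $\xi=\sum2^{-j}U_j\xi^j$ and $\eta=\sum2^{-j}U_j'\eta^j$ converge almost surely. Their sums are $Q$-independent with the bounded bilinear polynomial $b=\sum\tilde b_j$. Since
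$$\Big(b-\sum_{i<j}\tilde b_i\Big)(S_j^*f,S_j'^*g)=4^{-j}b_j(f,g),$$
we have $2^{-j}\GG(b_j)\le2(\GG(b)+\sum_{i<j}\GG(\tilde b_i))$. By (\ref{hump}), $\GG(b)\ge j$ for all $j$. $\square$

\medskip

Allowing Gaussian noise on both sides does not change the answer. Suppose that $(\xi,\eta)$ plus an independent Gaussian vector is distributed as a pair of independent variables plus an independent Gaussian vector. Then $b$ is a difference of two Gaussian cross-covariances, so $\GG(b)<\infty$.

Theorem \ref{T1} also shows that some $Q$-analogues of characterization theorems follow formally from the original theorems. As in \cite{My2}, a distribution on $X^m$ belongs to the Kagan class $\mathcal D_{m,m-1}$ if its characteristic functional is a product of continuous functions, each equal to $1$ at zero and depending on at most $m-1$ of the arguments.

\begin{corollary}
Let $X$ have finite cotype and let $m\ge3$. Fix bounded operators $A_{ji}$ on $X$ and put $L_j=\sum_{i=1}^nA_{ji}\xi_i$, $j=1,\dots,m$. Suppose that for independent $\xi_i$ the condition $(L_1,\dots,L_m)\in\mathcal D_{m,m-1}$ implies that all $\xi_i$ are Gaussian. Then the same implication holds for $Q$-independent $\xi_i$ with a polynomial of degree at most two.
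\end{corollary}

\textbf{Proof.} Add a compensator. This multiplies the characteristic functional of $(L_1,\dots,L_m)$ by a Gaussian one, which is a product of functions of at most two arguments. So the condition is preserved, and the independent variables $\xi_i+\gamma_i$ are Gaussian. By Cram\'er's theorem so are the $\xi_i$. $\square$

\section{Appendix}

\subsection{Fisher information and the proof of Proposition \ref{A}}

In this subsection $\|\cdot\|$ is a norm on $\R^d$ of cotype $p$ with constant $C$, and $|\cdot|$ is the Euclidean norm. We put $G=(G_1,\dots,G_d)$ and $\ell(S)=\E\|S^{1/2}G\|$. Inequalities between matrices are understood in the sense of quadratic forms.

Consider integrals $Z=\int_0^1\Gamma_t\,dB_t$ with values in $\R^d$. Here $B$ is a Brownian motion of any finite dimension on any filtered probability space, and $\Gamma$ is a progressively measurable matrix process. For $\theta>0$ let $\omega(\theta)$ be the supremum of $\E\|Z\|/\ell(I)$ under the conditions
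\begin{equation}\label{class}
A_t:=\Gamma_t\Gamma_t^*\le I,\qquad \E A_t\le\theta I\qquad(0\le t\le1).
\end{equation}
The next lemma is in the spirit of the comparison of Gaussian and Rademacher sums in \cite{MP}.

\begin{lemma}\label{small}
We have $\omega(\theta)\le C_0\theta^{1/(2p)}$, where $C_0$ depends only on $p$ and $C$.
\end{lemma}

\textbf{Proof.} If $B'$ is an independent Brownian motion, both vectors $Z\pm\int_0^1(I-A_t)^{1/2}dB'_t$ are standard Gaussian. Hence $\omega\le1$, with equality for $\theta\ge1$. Since $\E|Z|^2\le d\theta$, we have $\omega(\theta)=O(\sqrt\theta)$ with a constant depending on the space. Therefore
$$\Sigma=\sum_{j\ge0}\sqrt{j+1}\;\omega(e^{6-2j})$$
is finite, and $\Sigma\ge1$.

Let $\theta\le1$ and $N=\lfloor\theta^{-1/2}\rfloor$. Take $N$ independent copies $(Z^i,\Gamma^i,A^i)$ of a system satisfying (\ref{class}), and put $\bar A_t=\sum_iA_t^i$. Fix $t$ and a unit vector $v$, and build the product $A_t^{i_k}\cdots A_t^{i_1}v$ from right to left. Every factor is a contraction. When an index $i$ appears for the first time, $A_t^i$ is independent of the vector $w$ obtained so far, so $\E|A_t^iw|^2\le\E\langle A_t^iw,w\rangle\le\theta\E|w|^2$. At most $\binom Nj j^k$ words of length $k$ have exactly $j$ different indices. Hence
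$$\|\bar A_t^kv\|_{L^2}\le\sum_{j}\binom Nj j^k\theta^{j/2}\le\sum_{j\ge0}\frac{j^k}{j!}.$$
Dividing by $k!$ and summing, we get $\|e^{\bar A_t}v\|_{L^2}\le e^e<e^3$. So the spectral projections $\Pi_{j,t}=1_{[j,j+1)}(\bar A_t)$ satisfy $\E\Pi_{j,t}\le e^{6-2j}I$.

For fixed signs, $\sum\varepsilon_iZ^i$ is a stochastic integral with integrand $\bar\Gamma=(\varepsilon_1\Gamma^1,\dots,\varepsilon_N\Gamma^N)$, and $\bar\Gamma\bar\Gamma^*=\bar A$. We have $\bar\Gamma_t=\sum_j\Pi_{j,t}\bar\Gamma_t$, and the process $(j+1)^{-1/2}\Pi_{j,t}\bar\Gamma_t$ satisfies (\ref{class}) with $e^{6-2j}$ in place of $\theta$. Thus $\E\|\sum\varepsilon_iZ^i\|\le\Sigma\,\ell(I)$. By cotype and Jensen's inequality, $N^{1/p}\E\|Z\|\le C\Sigma\,\ell(I)$. It follows that
$$\omega(\theta)\le2C\Sigma\,\theta^{1/(2p)},$$
and this is trivially true for $\theta>1$ as well. Finally, $\omega\le\sqrt\omega$ gives
$$\Sigma\le(2C\Sigma)^{1/2}\sum_{j\ge0}\sqrt{j+1}\,e^{(6-2j)/(4p)} .$$
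As $\Sigma$ is finite, it is bounded in terms of $p$ and $C$. $\square$

\medskip

The Fisher information matrix of a vector $\zeta$ with density $\rho$ is $J(\zeta)=4\int\nabla\sqrt\rho\,(\nabla\sqrt\rho)^*$. In the next proof we use Eldan's stochastic localization (\cite{El}) in its filtering form. The idea of comparing norms of a random vector and of a Gaussian vector along this process comes from \cite{EL}.

\begin{lemma}\label{fisher}
Let $\zeta$ have a smooth positive density and finite Fisher information. If $\PP(\|\zeta\|\le r)\ge3/4$, then $\ell(J(\zeta)^{-1})\le C_1r$, where $C_1\ge1$ depends only on $p$ and $C$.
\end{lemma}

\textbf{Proof.} After a linear change of variables and a rescaling of the norm, we may assume that $J(\zeta)=I$ and $r=1$. Let $\rho$ be the density.

We first truncate $\zeta$. If $\|h\|>2$, the unit ball is disjoint from its shift by $h$, so
$$\frac{\sqrt3-1}2\le\big\|\sqrt{\rho(\cdot+h)}-\sqrt\rho\big\|_{L^2}\le\frac{|h|}2 .$$
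Therefore $\|h\|\le3|h|$ for all $h$. Take a smooth function $0\le\phi\le1$ which is $1$-Lipschitz for $\|\cdot\|$, equals $1$ for $\|x\|\le1$ and vanishes for $\|x\|\ge3$. Let $\zeta'$ have the density $\rho'$ proportional to $\phi^2\rho$. Then $\|\zeta'\|\le3$ and
$$\langle J(\zeta')h,h\rangle\le\tfrac43(|h|+2\|h\|)^2\le66|h|^2 .$$

Let $Y_t=t\zeta'+\tilde B_t$, where $\tilde B$ is an independent Brownian motion. Given $(Y_s)_{s\le t}$, the vector $\zeta'$ has a density $\rho_t(x)$ proportional to $\rho'(x)e^{\langle Y_t,x\rangle-t|x|^2/2}$. Denote its mean and covariance by $M_t$ and $V_t$. The standard filtering equation reads $dM_t=V_t\,dB_t$, where $B_t=Y_t-\int_0^tM_sds$ is a Brownian motion in the filtration of $Y$.

Comparison with the estimator $Y_t/t$ gives $\E\,tV_t\le I$. By the Cram\'er-Rao inequality, $V_t^{-1}$ does not exceed the Fisher matrix of $\rho_t$. Since $\nabla\log\rho_t(\zeta')=\nabla\log\rho'(\zeta')+\tilde B_t$, we get the van Trees bound $\E V_t^{-1}\le J(\zeta')+tI$. Put $\Pi_t=1_{(0,1/2)}(tV_t)$. Then
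\begin{equation}\label{proj}
\E\Pi_t\le2\,\E\big[tV_t+(tV_t)^{-1}-2I\big]\le\frac{132}t\,I .
\end{equation}

By Lemma \ref{small} we can choose $T=T(p,C)\ge1$ with $\omega(132/T)\le1/2$. For $T\le t\le2T$ the symmetric matrix $K_t=(4TV_t)^{-1}(I-\Pi_t)$ satisfies $0\le K_t\le I$. Put $K_t'=(I-K_t^2)^{1/2}$ and take one more independent Brownian motion $B'$. By L\'evy's theorem, the formulas
$$dW=K\,dB+K'dB',\qquad dW'=K'dB-K\,dB',\qquad W_T=W_T'=0,$$
define independent Brownian motions on $[T,2T]$, and $dB=K\,dW+K'dW'$. Hence
$$4T(M_{2T}-M_T)=W_{2T}-\int_T^{2T}\Pi_t\,dW_t+4T\int_T^{2T}V_tK_t'\,dW_t' .$$
By the martingale representation theorem, the last integral is orthogonal to all square integrable functionals of $W$. Condition on $W$ and apply Jensen's inequality, (\ref{proj}) and Brownian scaling. We obtain
$$\sqrt T\,\ell(I)\le24T+\sqrt T\,\omega(132/T)\,\ell(I).$$
So $\ell(I)\le48\sqrt T$. $\square$

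\medskip

\textbf{Proof of Proposition \ref{A}.} Choose coordinates in which $E_1=(\R^d,\|\cdot\|')$, $E_2=(\R^d,\|\cdot\|)$ and $b(f,g)=\sum f_ig_i$. Let $G$ be independent of $(\xi,\eta)$. Put $2\delta=(17C_1)^{-2}$ and $\sigma=(1-\delta)^{-1/2}$. Fix an integer $k\ge1$ with $16c_0\sigma^{-k}\le1$, and put $\varepsilon_0=1/(8k)$.

\emph{Step 1. Choice of the noise in $E_2$.} For $S>0$ the vector $\eta+S^{1/2}G$ has a smooth positive density. Its Fisher matrix $J_S$ is finite and positive definite, and it decreases as $S$ increases. Take $S_0>0$ with $\ell(S_0)\le1$, and put
$$S_{j+1}=S_0+2\delta J_{S_j}^{-1}.$$
By induction this sequence increases. If $\ell(S_j)\le2$, then $\PP(\|\eta+S_j^{1/2}G\|\le17)\ge3/4$, and Lemma \ref{fisher} gives $\ell(S_{j+1})\le1+17C_1\sqrt{2\delta}=2$. So the sequence is bounded and has a positive definite limit. For large $j$ we have $S_{j+1}\le2S_j$. Then $S=S_j$ satisfies $\ell(S)\le2$ and $J_S\ge\delta S^{-1}$.

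Replace $\xi,\eta$ by $S^{1/2}\xi,S^{-1/2}\eta$ and transport the norms accordingly. The form $b$ keeps its expression, and now
\begin{equation}\label{pos}
\E\|G\|\le2,\qquad J(\eta+G)\ge\delta I .
\end{equation}
We shall take the new coordinate bases as $(a_i)$ and $(e_i)$. It remains to bound $L=\E\|G\|'$.

\emph{Step 2. A pointwise inequality.} By (\ref{comp}), the vectors $\xi+G$ and $\eta+G$ are independent. Denote their densities by $\rho_1,\rho_2$. For almost every $w$, the conditional density of $\eta+G$ given $\xi-\eta=w$ is proportional to $\rho_1(y+w)\rho_2(y)$. On the other hand, it is the convolution of a probability measure with the standard Gaussian density. After multiplication by $e^{|y|^2/2}$ such a convolution becomes a Laplace transform, which is log-convex. By continuity,
$$\nabla^2\log\rho_1(x)+\nabla^2\log\rho_2(y)\ge-I\qquad\text{for all }x,y .$$
Integrate against $\rho_2(y)\,dy$. Since $\int\rho_2\nabla^2\log\rho_2=-J(\eta+G)$, it follows from (\ref{pos}) that $\nabla^2\log\rho_1\ge-\sigma^{-2}I$. So the law of $\xi+G$ has a convex density with respect to the law of $\sigma G$. By Proposition \ref{Ha},
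$$\PP(\|\xi+G\|'\le r)\le\PP(\|\sigma G\|'\le r),\qquad r>0 .$$

\emph{Step 3. The bound in $E_1$.} Put $\psi(r)=\PP(\|G\|'\le r)$. The last inequality gives $(1-\varepsilon_0)\psi(r)\le\psi((r+1)/\sigma)$. Start from $\psi(8L)\ge7/8$ and iterate $k$ times. We get
$$\psi\big(8L\sigma^{-k}+(\sigma-1)^{-1}\big)\ge(7/8)^2>3/4 .$$
By Proposition \ref{gauss}(a), $L\le L/2+c_0/(\sigma-1)$. So $C_*=2+2c_0/(\sigma-1)$ will do. $\square$

\subsection{$Q$-independent vectors in a cube and the proof of Proposition \ref{B}}

Let $d$ be a power of two and let $(h_{kl})$ be a Hadamard matrix of order $d$. Its entries are $\pm1$ and its operator norm is $\sqrt d$. For an even integer $m$ put
$$\kappa=10^{-4},\qquad\Lambda=6d^{1/6},\qquad a=\frac{\kappa}{m\Lambda^2},\qquad b_0(f,g)=-a\sum_{k,l}h_{kl}f_kg_l .$$

\begin{lemma}\label{block}
For fixed $d$ and all large even $m$ there are $Q$-independent vectors $\xi,\eta$ in $\R^d$ with polynomial $b_0$ such that
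$$\PP(\max(\|\xi\|_\infty,\|\eta\|_\infty)>1)\le3e^{-m/15}.$$
\end{lemma}

\textbf{Proof.} Put $v(x)=1-\sum x_k^6$ and $\Omega=\{v\ge0\}\subset[-1,1]^d$. Let $H=a\sum h_{kl}\partial_{x_k}\partial_{y_l}$. This operator multiplies Fourier transforms by $b_0$. We shall apply $e^H$ to a product function and then correct the result.

Write $|D^ju|=\sum_{k_1,\dots,k_j}|\partial_{k_1}\cdots\partial_{k_j}u|$. By H\"older's inequality, $|D^jv|\le\Lambda^j$ on $\Omega$. By the Leibniz rule, $|D^j(v^m)|\le(m\Lambda)^jv^{\max(m-j,0)}$ there. Hence on $\Omega^2$
\begin{equation}\label{der}
\big|H^j[v(x)^mv(y)^m]\big|\le(\kappa m)^j\,(v(x)v(y))^{\max(m-j,0)} .
\end{equation}
We also note that
\begin{equation}\label{tail}
\sum_{j>m/2}\frac{z^j}{j!}\le e^{-m+e^2z}\le e^{-0.9m},\qquad0\le z\le m/100 .
\end{equation}

\emph{Step 1. The polynomial $\Phi=e^H[v(x)^mv(y)^m]$ is positive if $v(x),v(y)\ge1/2$.} We use the standard polymer expansion and inductive nonvanishing argument of statistical mechanics (cf. \cite{GK}).

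Give each of the $2m$ factors its own variable $x^i$ or $y^j$, and regard these variables as the vertices of a complete bipartite graph. For an edge $e$, let $H_e$ be the operator $H$ acting on the two ends of $e$. Then $\Phi$ is the value of $\prod_e\exp(H_e)\prod_iv(x^i)\prod_jv(y^j)$ at $x^i=x$, $y^j=y$.

Write $\exp(H_e)=1+(\exp(H_e)-1)$, expand over sets of edges, and divide by $v(x)^mv(y)^m$. The term of an edge set factors over its connected components. Since $|h_{kl}|=1$, and $|D^jv|\le(2\Lambda)^jv$ at $x$ and at $y$, a component with $l$ edges contributes at most $\vartheta^l$ in absolute value, where
$$\vartheta=e^{4a\Lambda^2}-1=e^{4\kappa/m}-1\le5\kappa/m .$$

For a set $W$ of $s\ge2$ vertices, let $w(W)$ be the sum of the contributions of all connected subgraphs with vertex set $W$. Each of them contains one of at most $s^{s-2}$ spanning trees, and $W$ carries at most $s^2/4\le sm/2$ edges. Thus
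$$|w(W)|\le s^{s-2}\vartheta^{s-1}(1+\vartheta)^{sm/2}=s^{s-2}\vartheta^{s-1}e^{2\kappa s}.$$
A vertex $o$ lies in at most $(2m)^{s-1}/(s-1)!$ sets of size $s$, and $s^{s-2}/(s-1)!\le e^{s-1}$. So
\begin{equation}\label{poly}
\sum_{W\ni o}2^{|W|-1}|w(W)|\le\sum_{s\ge2}(60\kappa)^{s-1}<\frac12 .
\end{equation}

For a vertex set $V$, let $Z(V)$ be the sum of $\prod w(W_i)$ over all families of disjoint subsets $W_i\subset V$ of size at least two. The empty family contributes $1$. For $o\in V$ we have
$$Z(V)=Z(V\setminus\{o\})+\sum_{o\in W\subset V}w(W)Z(V\setminus W).$$
We claim that $Z(V)\ge Z(V\setminus\{o\})/2>0$. If this holds for all smaller sets, then $0<Z(V\setminus W)\le2^{|W|-1}Z(V\setminus\{o\})$, and (\ref{poly}) gives the claim for $V$. For the full vertex set, $Z(V)=\Phi/(v(x)v(y))^m$. This completes the step.

\emph{Step 2. A compactly supported approximation.} The function $u=v^m1_\Omega$ is of class $C^{m-1}$. Put
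$$\Psi=\sum_{j\le m/2}\frac{H^j}{j!}[u(x)u(y)] .$$
It is continuous and vanishes outside $\Omega^2$. If $v(x),v(y)\ge1/2$, then $\Psi\ge\Phi-e^{-0.9m}$ by (\ref{der}) and (\ref{tail}). Elsewhere in $\Omega^2$, (\ref{der}) gives $|\Psi|\le2^{-m/2}e^{\kappa m}$. Hence $\Psi\ge-e^{-m/3}$ everywhere.

\emph{Step 3. A signed density with the required transform.} Fix an even smooth function $0\le\chi\le1$ which equals $1$ for $\|f\|_1\le3$ and vanishes for $\|f\|_1\ge4$. Put $\varphi(f)=\widehat u(f)\chi(f/(m\Lambda))$. Define a real Schwartz function $\rho$ on $\R^{2d}$ by
$$\widehat\rho(f,g)=\varphi(f)\varphi(g)e^{b_0(f,g)} .$$
Let $s=\max(1,\|f\|_1/(m\Lambda))$ and $t=\max(1,\|g\|_1/(m\Lambda))$. For $0\le j\le m-1$ we have $\|f\|_1^j|\widehat u(f)|\le\int|D^ju|\le2^d(m\Lambda)^j$. Therefore
$$|\widehat u(f)\widehat u(g)|\le4^d(st)^{1-m},\qquad|b_0(f,g)|\le\kappa m\,st .$$

If $st\le3$, both cutoffs equal $1$, and $|\widehat\rho-\widehat\Psi|\le4^de^{-0.9m}$ by (\ref{tail}). Let $st>3$. The Taylor polynomial of $e^{b_0}$ occurring in $\widehat\Psi$ has modulus at most $(st)^{m/2}e^{\kappa m}$, while $e^{b_0}\le e^{16\kappa m}$ on the support of $\widehat\rho$. So for large $m$
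$$|\widehat\rho-\widehat\Psi|\le2\cdot4^de^{16\kappa m}(st)^{1-m/2}\le2\cdot4^de^{16\kappa m}3^{d+2-m/2}(st)^{-d-1}.$$
Both the volume of $\{st\le3\}$ and the integral of $(st)^{-d-1}$ are $O(m^{2d})$. Since $\frac12\log3-16\kappa>\frac12$, Fourier inversion gives $|\rho-\Psi|\le e^{-m/2}$ for large $m$.

Let $\lambda_0(x)=\prod_k(\pi(1+x_k^2))^{-1}$ and $\lambda(x,y)=\lambda_0(x)\lambda_0(y)$. The derivatives of $\widehat\rho$ of order at most $8d$ are $O(e^{16\kappa m})$, and its support has volume $O(m^{2d})$. Hence $|\rho|\le e^{17\kappa m}\lambda^2$ for large $m$. Outside $\Omega^2$ we take the geometric mean of this bound and $|\rho|\le e^{-m/2}$, and get $|\rho|\le e^{-0.24m}\lambda$. On $\Omega^2$ we have $\rho\ge-2e^{-m/3}$ and $\lambda\ge(2\pi)^{-2d}$. Finally, $u\ge1/2$ for $\|x\|_\infty\le m^{-1/2}$, so $\int\rho=(\int u)^2\ge m^{-d}$.

Put $\tau=e^{-m/15}$. We have shown that for large $m$
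$$\rho\Big/\!\int\rho=\rho_1+\rho_2,\qquad\rho_1\ge0,\quad\operatorname{supp}\rho_1\subset\Omega^2,\quad|\rho_2|\le\tau^3\lambda .$$
In particular, $\int\rho_1\ge1-\tau^3\ge1/2$.

\emph{Step 4. Removal of the negative part.} We do this by a convolution (cf. \cite{RS}). Let $\nu=(1-\tau)\delta_0+\tau\lambda_0\,dx$ and $\mu=(\rho_1+\rho_2)*(\nu\otimes\nu)$. The explicit form of the Cauchy densities gives $\lambda_0*\lambda_0\le2^d\lambda_0$, and $\lambda_0(x-x')\ge3^{-d}\lambda_0(x)$ for $x'\in\Omega$. Hence for large $m$
$$\mu\ge\tau^2\rho_1*\lambda-4^d\tau^3\lambda\ge\big(\tfrac12\,9^{-d}\tau^2-4^d\tau^3\big)\lambda>0 .$$
Thus $\mu$ is a probability density. Its Fourier transform is $\psi(f)\psi(g)e^{b_0(f,g)}$, where $\psi=\varphi\widehat\nu/\varphi(0)$. Both marginals have the transform $\psi$, so $\mu$ is the density of a $Q$-independent pair with polynomial $b_0$. Moreover,
$$\int_{\Omega^2}\mu\ge(1-\tau)^2(1-\tau^3)-\tau^3\ge1-3\tau .\qquad\square$$

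\medskip

\textbf{Proof of Proposition \ref{B}.} Take $N=\lfloor e^{m/30}\rfloor$ independent copies of the pair from Lemma \ref{block}. Together they form a $Q$-independent pair in $\ell_\infty^{Nd}$. Both norms are at most $1$ with probability at least $1-3e^{-m/30}$. The polynomial $b$ has the coefficients $-a\delta_{ij}h_{kl}$, where $i,j\le N$ and $k,l\le d$. Since $a\le1$, we have $|b(f,g)|\le\|f\|_1\|g\|_1$.

Let $(\alpha,\beta)$ be a centered Gaussian vector with $\E\alpha_{ik}\beta_{jl}=-a\delta_{ij}h_{kl}$, and put $D=\E\|\alpha\|_\infty+\E\|\beta\|_\infty$. By Proposition \ref{gauss}(b), all the $\alpha_{ik}$ and $\beta_{jl}$ are covered in $L^2$ by at most $\sqrt N$ balls of radius
$$r=c_0D\sqrt{2/\log N}.$$
Assign to each variable the center of a ball containing it. For fixed $k$, the centers assigned to the $\alpha_{ik}$ divide the indices $i=1,\dots,N$ into at most $\sqrt N$ classes. The same is true for the $\beta_{jl}$ with $l$ fixed. Let $\Pi$ be the orthogonal projection of $\R^N$ onto the orthogonal complement of the indicators of all these classes. Then $\operatorname{tr}\Pi\ge N-2d\sqrt N\ge N/2$ for large $m$.

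Consider the random vectors $A_k=\Pi(\alpha_{ik})_{i\le N}$ and $B_l=\Pi(\beta_{jl})_{j\le N}$. The projection annihilates the vectors of centers, so
$$\E|A_k|^2\le Nr^2,\qquad\E|B_l|^2\le Nr^2 .$$
On the other hand, $\E\langle A_k,B_l\rangle=-ah_{kl}\operatorname{tr}\Pi$. Since $(h_{kl})$ has operator norm $\sqrt d$, we get
$$\frac{ad^2N}2\le\Big|\sum_{k,l}h_{kl}\E\langle A_k,B_l\rangle\Big|\le\sqrt d\cdot dNr^2 .$$
Hence $r^2\ge a\sqrt d/2$. For large $m$ we have $\log N\ge m/31$, and therefore
$$D^2\ge\frac{am\sqrt d}{124\,c_0^2}=\frac{\kappa\,d^{1/6}}{36\cdot124\,c_0^2}.$$
So $\GG(b)\ge c\,d^{1/12}$ with an absolute constant $c>0$. It remains to choose first $d$ and then $m$ sufficiently large. $\square$

\end{document}
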